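\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Rebalancing and recombining $k$-d trees\\ in nearly optimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-d tree is useful to the extent that its cells share the data evenly, and this balance is expensive to restore when the data change. We show, for cyclic keys in any fixed dimension $p$ and any fixed $\epsilon>0$, that a single $k$-d tree on $n$ points can be maintained under insertions and deletions so that every cell at every depth $d$ holds at most $\lceil(1+\epsilon)n/2^d\rceil$ points. Its height can thus be kept within one of the minimum, and range counting takes $O(n^{1-1/p})$ time. The algorithm is randomized. For update sequences chosen independently of its random choices, its expected amortized update time is $O(\log n\,(\log\log n)^9)$, against $O(\log^3n)$ for classical partial rebuilding at this level of balance and a comparison lower bound of $\Omega(\log n)$. We also determine the cost of recombining trees built on $R\ge2$ equal parts of a distributed data set: for $n$ and $R$ powers of two, the exact median tree of the union takes $\Theta(n\log R+n\log\log n)$ comparisons.
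\end{abstract}

\section{Introduction}\label{sec:intro}

The $k$-d tree of \citet{Bentley1975} divides a multivariate data set into nested rectangular cells by cutting along each coordinate in turn. If all cuts are medians, then the cells at any one depth have equal counts up to rounding. This is what suits the tree to local regression and to dividing work among processors. It also gives the $O(n^{1-1/p})$ bound for range search among $n$ points in $p$ dimensions \citep{Lee1977}. \citet{Chakravorty2022} take cell counts as the measure of a tree's quality, and show that for a fixed distributed data set, asymptotically equal counts can be had from approximate medians. They recall that the rotations used to rebalance ordinary search trees are unavailable, because the key changes from level to level. Two questions therefore remain. How cheaply can balance be kept as observations arrive and leave? And if separate parts of the data have their own trees, how cheaply can these be recombined?

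The standard answer to the first question is to rebuild any subtree whose two sides differ by more than a fraction $\tau$ \citep{Overmars1982}. This costs $O(\tau^{-1}\log^2n)$ amortized time per update, and rebuilding of subtrees remains the method of recent work \citep{Men2025,Brown2025,Brown2026}. The imbalances compound from level to level, so a constant $\tau$ worsens the exponent in the query bound. Keeping each cell within a constant factor of its share calls for $\tau=O(1/\log n)$, and the update bound becomes $O(\log^3n)$. Other methods give up the single tree. One may keep logarithmically many static trees, with $O(\log^2n)$ amortized insertion time \citep{Bentley1980,Procopiuc2003}. One may also abandon the cyclic order of the keys, as in divided $k$-d trees \citep{Kreveld1991} and O-trees \citep{Kanth1999}. The latter already combine logarithmic updates with the range search bound above, but their cells are not those of a $k$-d tree.

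The difficulty is partly visible in one dimension. There, trees of nearly minimum height can be updated in logarithmic amortized time by moving whole subtrees \citep{Andersson1990}. If instead we pay for each point that changes its leaf position, the problem is \emph{list labeling}, that of keeping $n$ items sorted in an array of length $O(n)$. Deterministic algorithms need $\Theta(\log^2n)$ moves per insertion \citep{Itai1981,Bulanek2015}. Randomization reduced this to $O(\log^{3/2}n)$ \citep{Bender2022}, and then to $O(\log n\,(\log\log n)^3)$ through the See-Saw algorithm of \citet{Bender2024}, which builds on a prediction method of \citet{Drucker2013}. The See-Saw algorithm is the closest antecedent of ours. We take from it the windows of random length, the forecast of one window from the previous one, the telescoping analysis of these forecasts, and the recourse to a slow method in rare crowded subproblems. It relies on giving the two halves of a subproblem unequal amounts of room, and on rebuilding in linear time. Neither is available to us.

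As to the second question, sorted lists can be merged in linear time, and so can planar Voronoi diagrams \citep{Kirkpatrick1979}. The methods cited above merge $k$-d trees by building a new one in $O(n\log n)$ time. \citet{Hoog2026} obtain $O(n\sqrt{\log n})$ expected time for planar data presorted in both coordinates, but a $k$-d tree does not supply these orders.

This article answers the first question up to powers of $\log\log n$, for randomized algorithms and update sequences fixed in advance, and the second up to constant factors in the comparison model. Section \ref{sec:intuition} gives definitions and explains the ideas, and section \ref{sec:main} states the results. Section \ref{sec:algorithm} presents the update algorithm, whose balance and running time are established in section \ref{sec:performance}. Section \ref{sec:disc} closes with a discussion. The longer proofs are in the appendices.

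\section{Intuition underlying the rebalancing of $k$-d trees}\label{sec:intuition}

Fix $p\ge2$ and $0<\epsilon\le1$. Implied constants, and constants written $C$, depend only on these two numbers. Logarithms are to base $2$. Data lie in $(0,1)^p$ and have distinct values in each coordinate, with ties broken by order of arrival. Our algorithms run on a real RAM with fair coins, and use the coordinates of the data only in comparisons.

A \emph{$k$-d tree of height $D$} is a complete binary tree whose nodes have cells $[\mathbf a,\mathbf b)=\prod_t[a_t,b_t)$, the root cell being $[0,1)^p$. A node at depth $d<D$ has the key $t=1+(d\bmod p)$ and a cut $c\in[a_t,b_t]$. Its children receive the parts of its cell with $x_t<c$ and $x_t\ge c$. The tree is \emph{proper} if always $a_t<c<b_t$. It \emph{stores} $\X$ if each leaf cell contains at most one point of $\X$. A subtree is treated as a $k$-d tree by renaming the coordinates cyclically.

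In a \emph{canonical} tree, a cell with $m\ge1$ points is cut at its $(\lfloor m/2\rfloor+1)$th smallest key value, and a cell with no points is cut at $a_t$. Linear-time selection \citep{Blum1973}, which extends in the usual way to weighted selection, builds the canonical tree of $m$ points in $O(m\log m)$ time. A tree storing $n$ points is \emph{$\epsilon$-balanced} if, for every $d$,
\[
\text{each cell at depth }d\text{ contains at most }\big\lceil(1+\epsilon)n/2^d\big\rceil\text{ points}.
\]
Such a tree can be truncated at depth $\lceil\log((1+\epsilon)n)\rceil\le\lceil\log n\rceil+1$.

To improve on partial rebuilding, we must allow a single cut to err by much more than $1/\log n$, and arrange that the errors do not accumulate along the paths that insertions take. A node that expects insertions on its right might move its cut to the right, leaving that child emptier. But an insertion between the median and the displaced cut then lands in the fuller child. If insertions concentrate near the median, a displacement in either direction does harm.

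We therefore express a forecast as a step function of the key, and use it to multiply the \emph{weights} of the points. The node and its descendants all cut near weighted medians. Heavy points take up more room, so a small cell in a region of large weight is sparsely filled, on whichever side of the original cut it lies. This works only if small cells do not straddle the steps. To ensure that, we put a small fictitious mass, called a \emph{wall}, on the hyperplane of each step. A cut in another coordinate halves the wall along with the cell. A cut in the wall's own coordinate halves the cell and passes the entire wall to one child. The wall's share of its cell thus doubles every $p$ levels, until some cut falls exactly on it. This takes only $O(\log\log n)$ levels.

Each new forecast requires a subtree to be rebuilt. Here we use the fact that any two $k$-d trees of the same height have few intersecting pairs of cells. Most small subtrees of the old tree can then be carried intact through all but the last $O(\log\log n)$ levels of the new one.

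\section{Main results}\label{sec:main}

\subsection{Recombination of trees}\label{subsec:merge}

Write $\omega=\lfloor p^2/4\rfloor$. We start with the geometric tool just mentioned.

\begin{lemma}\label{lem:overlay}
For any two proper $k$-d trees of height $D\ge1$, there are $O(D^\omega2^D)$ intersecting pairs consisting of one leaf cell from each.
\end{lemma}

\begin{proof}
See Appendix \ref{ap:merge}.
\end{proof}

It lets us reuse the work that went into existing trees.

\begin{lemma}\label{lem:complete}
Let $\X$ be the disjoint union of sets stored in $R\ge1$ given $k$-d trees of height $H\ge2$. Suppose the cuts on the first $r$ levels of a new tree are prescribed, where $0\le r\le H$. Then the canonical subtrees for the points of $\X$ in its $2^r$ cells at depth $r$ can be computed deterministically in time $O\big(R2^H(r+\log(RH))\big)$.
\end{lemma}

\begin{proof}
See Appendix \ref{ap:merge}.
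\end{proof}

The resulting bound for recombination is optimal. In particular, two $k$-d trees cannot be merged with linearly many comparisons.

\begin{theorem}\label{thm:merge}
Let $n$ and $R$ be powers of two with $2\le R\le n$, and suppose we are given the canonical trees of $R$ disjoint sets of $n/R$ points each.

(A) The canonical tree of the union can be computed deterministically in $O(n\log R+n\log\log n)$ time.

(B) Every comparison algorithm that always computes this tree correctly makes $\Omega(n\log R+n\log\log n)$ comparisons on some input, in expectation if it is randomized.
\end{theorem}

\begin{proof}
See Appendix \ref{ap:merge}.
\end{proof}

\subsection{Balance under insertions and deletions}\label{subsec:dynamic}

We assume no distribution for the data. The bound on update time needs only the following condition, known as obliviousness.

\begin{assumption}\label{as:oblivious}
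The sequence of insertions and deletions is arbitrary and is revealed one operation at a time, but it does not depend on the algorithm's random choices.
\end{assumption}

Our principal result is the following, in which $n$ is the current number of points.

\begin{theorem}\label{thm:dynamic}
There is a randomized algorithm that maintains a single $k$-d tree under insertions and deletions, starting from the empty set, with these properties.

(A) After every update, and for all outcomes of the random choices, the tree is $\epsilon$-balanced and occupies $O(n)$ space. The points in an axis-parallel box can be counted in $O(n^{1-1/p})$ time, and reported in constant additional time each.

(B) Under Assumption \ref{as:oblivious}, the expected amortized time per update is $O\big(\log n\,(\log\log n)^9\big)$.
\end{theorem}

\begin{proof}
See sections \ref{sec:algorithm} and \ref{sec:performance}, together with Appendix \ref{ap:dynamic}.
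\end{proof}

Inserting points on the main diagonal and reading the leaves in order sorts them. Hence $\Omega(\log n)$ amortized comparisons are necessary, and part (B) is optimal up to the power of $\log\log n$.

\section{Maintaining a balanced $k$-d tree as the data change}\label{sec:algorithm}

Put $\gamma=\epsilon/12$. The algorithm works in phases. A phase starts with the canonical tree of the current $n_0$ points and lasts for $\lfloor\gamma n_0\rfloor$ updates. A deletion only marks its point, and marked points are treated as present until the phase ends. It thus suffices to describe the handling of $N_0\le\gamma n_0$ insertions. Set
\begin{gather*}
D=\lceil\log(2n_0)\rceil,\qquad \ell=\lceil\log D\rceil,\qquad K=2\ell,\qquad Q=2^K,\\
r=p(4K+3),\qquad \beta=B\ell^4,\qquad \alpha=B^2\ell^6,\qquad M_d=n_0/2^d,
\end{gather*}
where $B\ge1$ is a constant fixed in Appendix \ref{ap:dynamic}. The tree has height $D$ throughout the phase, and $2M_d\le2^{D-d}<4M_d$. We assume that $n_0$ exceeds a sufficiently large constant; below that size we rebuild after each update. Terms $o(1)$ refer to $n_0\to\infty$.

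\paragraph{Tasks.}
The tree is managed by \emph{tasks}, each occupying one node for an interval of time. A task $v$ at depth $d$ is born with a cell $[\mathbf a,\mathbf b)$, the set $\X_v$ of points then in it, a positive weight function $G_v$ with $G_v(\mathbf a)=1$, and a finite list of walls. A wall has a coordinate $i$, a position in $(a_i,b_i)$, and a positive mass. The \emph{load} of $v$ is
\[
Z_v=\sum_{\y\in\X_v}G_v(\y)+(\text{total mass of its walls}).
\]
Tasks at the root have $G_v\equiv1$ and no walls.

A task is \emph{crowded} if $Z_v>(1+3\gamma)M_d$. It is \emph{terminal} if it is crowded, if $M_d<Q^3$, or if its cell is the empty set. A terminal task starts with a canonical subtree and maintains that whole subtree by the classical method of Lemma \ref{lem:terminal} below. Every other task is \emph{active}. It controls just the cut at its own node, and has a child task at each of the two nodes below.

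\paragraph{Quantiles.}
Let $v$ be active, with key $t$. Let $\nu$ be the measure on the line with mass $G_v(\y)$ at $y_t$ for each $\y\in\X_v$, together with the mass of each wall of coordinate $t$ at its position. Write $|\nu|$ for the total mass, and put
\[
q(u)=\min\big\{c:\nu((-\infty,c])>u|\nu|\big\},\qquad 0\le u<1,
\]
with $q\equiv a_t$ if $\nu=0$. Thus $\nu$ is the image under $q$ of $|\nu|$ times Lebesgue measure. Define $c_j=q(j/Q)$ for $1\le j<Q$, and let
\[
j(\x)=\#\{j:c_j\le x_t\}\in\{0,\dots,Q-1\}.
\]
These quantities stay fixed for the life of $v$. A function of $j$ is also regarded as a function of $\x$, through $j(\x)$.

For each dyadic interval in $\{0,\dots,Q-1\}$ of length at least two, take the Haar function equal to $-1$ on its left half, $+1$ on its right half, and $0$ elsewhere. Let $\psi(j)$ be the vector of the values of these functions at $j$. Then $\|\psi(j)\|^2=K$ and $\sum_j\psi(j)=0$.

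\paragraph{Windows and forecasts.}
An active task lives for at most $T$ insertions into its cell, where $T$ is the power of two in $(M_d/(2\alpha),M_d/\alpha]$. Note that $T\ge Q$. At birth it independently draws $\kappa\in\{0,\dots,K\}$, with
\[
\Pr(\kappa=m)=m2^{-m-1}\quad(1\le m\le K)
\]
and the remaining probability on $0$. For this it tosses a coin until the second head, subtracts one from the number of tosses, and replaces a result above $K$ by $0$. Its life is divided into $2^\kappa$ windows of $L=T/2^\kappa$ insertions each, numbered from $1$.

Let $\Psi_w$ be the sum of $\psi(\x)$ over the insertions in window $w$. For odd $w$ put $\theta_w\equiv0$ and $\sigma_w=0$. For even $w$ put
\begin{equation}\label{eq:forecast}
\theta_w(j)=\frac{\langle\Psi_{w-1},\psi(j)\rangle}{\beta L},\qquad
\sigma_w=\frac{\sqrt K\,\|\Psi_{w-1}\|}{\beta L}.
\end{equation}
In both cases $\sum_j\theta_w(j)=0$ and $|\theta_w|\le\sigma_w\le K/\beta=O(\ell^{-3})$.

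At the start of window $w$, the task creates two new children as follows.
\begin{enumerate}
\item It cuts at $c_{j^*}$, where $j^*$ is the least integer with $\sum_{j<j^*}(1+\theta_w(j))\ge Q/2$. When $\theta_w\equiv0$ this is the weighted median $q(1/2)$.
\item It gives both children the weight function $G_v\cdot(1+\theta_w)$.
\item It modifies a copy of its own walls. A wall of coordinate $t$ at position $c$ has its mass multiplied by the mean of $1+\theta_w(\lfloor Qu\rfloor)$ over $\{u:q(u)=c\}$. Every other wall has its mass halved. If $w$ is even, a new wall of coordinate $t$ and mass $M_d/Q^2$ is added at each $c_j$. Each child receives those walls whose positions lie strictly inside its own range in the relevant coordinate.
\item Each child divides its weight function and its wall masses by the value of that function at its lower corner.
\end{enumerate}
A new child that is active begins its own first window at once, so the entire subtree is rebuilt.

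\paragraph{Insertion.}
A new point passes through active tasks until it reaches a terminal one, which inserts it. We then find the highest active task on this path, if any, that has just completed a window, and discard all its descendants. If that window was not its last, it starts the next. Otherwise it is replaced by a new task with the same parent, cell, weight function and walls, and with the current points.

\section{Accuracy and computational scalability}\label{sec:performance}

\subsection{Assessment of accuracy}\label{sec:accuracy}

Let $I_v$ be the sequence of insertions that reach task $v$ during its life, and write
\[
Z_v^*=Z_v+\sum_{\x\in I_v}G_v(\x)
\]
for its final load. Let $\delta_v$ be the supremum of $|G_v-1|$ over its cell. Let $\sigma_{v,i}$ be the value of $\sigma_w$ in force at its $i$th ancestor during its life, or $0$ if there is no such ancestor. The walls ensure that only recent forecasts matter.

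\begin{lemma}\label{lem:walls}
For all outcomes of the random choices, every task $v$ at depth $d$ has the following properties.

(A) Its walls were all created by its nearest $r$ ancestors, and the forecasts of all other ancestors are constant on its cell. Moreover, $\delta_v\le C\sum_{i=1}^r\sigma_{v,i}=O(\ell^{-2})$.

(B) $Z_v^*\le(1+3\gamma+o(1))M_d$, and its cell never holds more than $(1+4\gamma)M_d$ points during its life.
\end{lemma}

\begin{proof}
See Appendix \ref{ap:dynamic}.
\end{proof}

Terminal tasks use the density thresholds of \citet{Itai1981}, in the following form.

\begin{lemma}\label{lem:terminal}
A terminal task at depth $d$ can keep at most $\lceil(1+5\gamma)M_{d'}\rceil$ points in every cell of its subtree at each depth $d'\ge d$, using $O((D-d)^3)$ amortized time per insertion once its initial subtree is built.
\end{lemma}

\begin{proof}
See Appendix \ref{ap:dynamic}.
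\end{proof}

Throughout a phase $n\ge(1-\gamma)n_0$, and $(1+5\gamma)/(1-\gamma)\le1+\epsilon$. The two lemmas therefore show that the tree is always $\epsilon$-balanced.

A task has at most $rQ$ walls, and its weight function is a product of $p$ univariate step functions with $O(rQ)$ steps in all. There are $O(n_0/Q^3)$ tasks at any time. The set $\X_v$ and the contents of a window need not be stored, since they can be recovered from the subtree using time stamps. The space is thus $O(n)$.

At each node we also keep the number of unmarked points and, if there are any, a pointer to the deepest node containing them all. These are recomputed in rebuilt subtrees and along the path of each update. A face of a query box meets $O(2^{d(1-1/p)})$ cells at depth $d$, so the usual search \citep{Lee1977} gives the stated query times. This proves Theorem \ref{thm:dynamic}(A).

\subsection{Computational scalability}\label{sec:runtime}

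The main step is to show that the forecasts keep almost all insertions away from crowded tasks.

\begin{lemma}\label{lem:crowded}
Suppose Assumption \ref{as:oblivious} holds and $B$ is a sufficiently large constant. Then the expected number of insertions in a phase that reach a crowded task is $O(N_0/D^3)$.
\end{lemma}

\begin{proof}
See Appendix \ref{ap:dynamic}.
\end{proof}

By Lemma \ref{lem:terminal}, crowded tasks therefore cost $O(N_0)$ in expectation. Any other terminal task that receives an insertion has $D-d=O(\ell)$, and costs $O(\ell^3)$ per insertion.

Next, completing a window at depth $d$ costs $O(M_d\ell)$ time. The weights of all points in the cell are evaluated by binary search in $O(\ell)$ time each. The quantiles are found by $K$ rounds of weighted selection. The vector $\Psi_{w-1}$, the forecast and the new walls then take $O(M_d\ell)$ time. We compute the cuts on the first $r+1$ levels of the new subtree directly, in $O(M_d)$ time per level.

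Every new task is in its first window, so it makes no forecast and creates no walls. By Lemma \ref{lem:walls}(A), the tasks below these $r+1$ levels have constant weights and no walls. All the remaining cuts are therefore canonical. If any levels remain, Lemma \ref{lem:complete} computes them from the old subtree in $O(M_d\ell)$ time, and they are padded to depth $D$ in $O(M_d)$ time. Each of the lower tasks is set up in $O(\ell)$ time, because its quantiles are not needed until it makes a forecast.

An active task $v$ completes at most $|I_v|2^\kappa/T$ windows. Its insertions $I_v$ depend only on the update sequence and on the draws at smaller depths, and $\E2^\kappa\le K^2$. Given those draws, its expected cost is
\[
O\big(|I_v|K^2M_d\ell/T\big)=O\big(|I_v|\alpha\ell^3\big)=O\big(|I_v|\ell^9\big).
\]
Each insertion belongs to at most $D$ of the sequences $I_v$ of active tasks, so the total is $O(N_0D\ell^9)$. Following search paths and rebuilding at the end of the phase add $O(\log n)$ amortized time per update. This proves Theorem \ref{thm:dynamic}(B).

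\section{Discussion}\label{sec:disc}

Although a $k$-d tree admits no rotations, its cells can be kept within a factor $1+\epsilon$ of their share at nearly the cost of updating an ordinary search tree. Trees built independently on parts of the data can be recombined exactly, at a cost that exceeds that of merging sorted lists by an unavoidable term of order $n\log\log n$.

These results are asymptotic. The constants are large, and we have not tested the algorithms on data. Our notion of balance bounds cell counts from above only, so some cells may be sparse. The update bound is amortized and requires Assumption \ref{as:oblivious}. By the lower bound of \citet{Bulanek2015}, applied to points on the diagonal, no deterministic algorithm can match it while paying for every change of leaf position. We leave open whether a deterministic algorithm that moves whole subtrees can do so, and whether similar bounds hold when keys are chosen by dispersion as in \citet{Friedman1977}.

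\appendix

\section{Proofs of results from section \ref{subsec:merge}}\label{ap:merge}

\subsection{Proof of Lemma \ref{lem:overlay}}

\begin{proof}
In each coordinate, choose one value in every gap between consecutive cuts or boundaries of the two trees. Cells become nonempty boxes in a finite grid, with the same intersections as before. Each side $P_t$ of a cell $P$ is now a discrete interval containing both its endpoints. Primes refer to the second tree.

For $S\subseteq\{1,\dots,p\}$, call $(P,P')$ an \emph{$S$-pair} if an endpoint of $P_t$ lies in $P'_t$ for each $t\in S$, and an endpoint of $P'_t$ lies in $P_t$ for each $t\notin S$. Every intersecting pair is an $S$-pair for some $S$. Let $N_S(d,d')$ count the $S$-pairs at depths $d,d'$, and put
\[
Y_m=\max_{|S|=m}\ \max_{d,d'\le D}\ 2^{-(md+(p-m)d')/p}N_S(d,d').
\]
The roots show that $Y_m\ge1$. Each corner of a cell lies in one cell of the other tree at a given depth, so $Y_0,Y_p\le2^p$. We will prove, for some $C\ge1$, that
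\begin{equation}\label{eq:convex}
Y_m\le CD\sqrt{Y_{m-1}Y_{m+1}}\qquad(0<m<p).
\end{equation}
This says that $\log Y_m-m(p-m)\log(CD)$ is convex in $m$, and hence largest at $m=0$ or $m=p$. It follows that $Y_m\le2^p(CD)^{m(p-m)}$, which gives the lemma.

Fix $S$ with $|S|=m$. There are $2^p$ choices of endpoints in the definition of an $S$-pair. By reflecting coordinates of the grid, it suffices to count the pairs for which all the lower endpoints qualify. Define functions on the grid by
\begin{align*}
f_P(\x)&=\prod_{t\in S}\mathsf1(x_t=\min P_t)\prod_{t\notin S}\mathsf1(x_t\in P_t),\\
f'_{P'}(\x)&=\prod_{t\in S}\mathsf1(x_t\in P'_t)\prod_{t\notin S}\mathsf1(x_t=\min P'_t).
\end{align*}
With respect to counting measure, $\langle f_P,f'_{P'}\rangle$ is the indicator of such a pair. Let $n(d)$ count the first $d$ levels with key in $S$, and let $n'(d)=d-n(d)$. Then $n(d)=md/p+O(1)$. Summing over the cells at depth $d$, put
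\[
F_d=2^{-n(d)}\sum_Pf_P,\qquad F'_d=2^{-n'(d)}\sum_{P'}f'_{P'}.
\]
We must bound $\langle F_d,F'_{d'}\rangle$ by the right side of \eqref{eq:convex}.

Write $\Delta_e=F_{e+1}-F_e$, and let $P^-,P^+$ be the children of a cell $P$ at depth $e$. If the key at that depth is not in $S$, then $f_{P^-}+f_{P^+}=f_P$ and $\Delta_e=0$. If the key is $i\in S$, then $f_{P^-}=f_P$ and
\[
\Delta_e=2^{-n(e)-1}\sum_P(f_{P^+}-f_{P^-}).
\]
The same holds for $\Delta'_{e'}$, which vanishes unless its key is some $j\notin S$. Summing over coordinate $i$ shows that $\langle\Delta_e,F'_0\rangle=0$, and likewise $\langle F_0,\Delta'_{e'}\rangle=0$. Hence
\begin{equation}\label{eq:expand}
\langle F_d,F'_{d'}\rangle=1+\sum_{e<d}\sum_{e'<d'}\langle\Delta_e,\Delta'_{e'}\rangle.
\end{equation}

The inner product $\langle f_{P^+}-f_{P^-},f'_{P'^+}-f'_{P'^-}\rangle$ factors over the coordinates and has absolute value at most $1$. Suppose it is nonzero. Then exactly one of $\min P_i^-$ and $\min P_i^+$ lies in $P'_i$. In particular an endpoint of $P'_i$ lies in $P_i$. The symmetric statements hold in coordinate $j$, and the other coordinates satisfy the conditions for an $S$-pair. So some child of $P$ forms an $(S\cup\{j\})$-pair with $P'$, and $P$ forms an $(S\setminus\{i\})$-pair with some child of $P'$. The number of nonzero terms is thus at most both $N_{S\cup\{j\}}(e+1,e')$ and $N_{S\setminus\{i\}}(e,e'+1)$. Therefore
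\[
|\langle\Delta_e,\Delta'_{e'}\rangle|\le C\min\big\{Y_{m+1}2^{(e-e')/p},\ Y_{m-1}2^{(e'-e)/p}\big\}.
\]
The sum over $e'$ is bounded by two geometric series whose largest terms are at most $C\sqrt{Y_{m-1}Y_{m+1}}$. Summing over $e$ in \eqref{eq:expand} proves \eqref{eq:convex}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:complete}}

\begin{proof}
Put $e=H-\lceil\log H\rceil$ and $d^*=e-\lceil p\omega\log H\rceil$. If $d^*\le r$, then $H=O(r+\log H)$ and the direct construction is fast enough. Assume $d^*>r$.

A \emph{block} is the nonempty set of points below a node at depth $e$ of an input tree. There are at most $R2^H/H$ blocks, each of size at most $2^{H-e}$. We compute their sizes and bounding boxes, and then build the new tree down to depth $d^*$. The points at each node are kept as a list of \emph{items}, which are intact blocks or single points. A block is broken into single points only when a cut separates it.

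For a new node $v$, let $W_v$ be the largest total size of blocks in its list whose bounding boxes meet one hyperplane orthogonal to its key. We claim that $v$ can be processed in time $O(1+W_v+\text{number of items})$.

Suppose we seek the $m$th smallest key value. Each item has a lowest and a highest key value, and we weight it by its size. Let $y_-$ and $y_+$ be the weighted $m$th smallest of the lowest and of the highest values, respectively. The answer lies in $[y_-,y_+]$. The items ending below $y_+$ weigh less than $m$, while those starting at or below $y_-$ weigh at least $m$. Removing the items common to both classes, we see that the items lying strictly inside $(y_-,y_+)$ weigh less than those spanning $[y_-,y_+]$. So the items meeting $[y_-,y_+]$ hold at most $3(W_v+1)$ points. We select among these points, allowing for the weight of the items entirely to their left. For a prescribed cut, this selection is omitted. The cut breaks blocks with at most $W_v$ points in all, and the claim follows.

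For the analysis, choose the cuts of every tree afresh from the root downward, so that they divide the data as before, avoid the data, and lie strictly inside their cells. Lemma \ref{lem:overlay} then gives $O(RH^\omega2^d)$ intersecting pairs of a new cell and an old cell at depth $d\le d^*$. A hyperplane orthogonal to an axis meets at most $2\cdot2^{(e-d)(1-1/p)}$ of the descendants at depth $e$ of such an old cell. Thus
\[
\sum_{v\text{ at depth }d}W_v\le CRH^\omega2^d\,2^{(e-d)(1-1/p)}\,2^{H-e}\le CR2^H\,2^{-(d^*-d)/p}.
\]
Summing over earlier levels bounds the number of single points at depth $d$ by a quantity of the same order. The total work down to depth $d^*$ is therefore $O(R2^H)$.

A cell at depth $d^*$ holds at most $R2^{H+r-d^*}=R2^rH^{O(1)}$ points. Finishing each of them by the direct construction takes $O(R2^H(r+\log(RH)))$ time in all.
\end{proof}

\subsection{Proof of Theorem \ref{thm:merge}}

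\begin{proof}
(A) Apply Lemma \ref{lem:complete} with $r=0$ and $H=\log(n/R)$. If $H<2$, use the direct construction.

(B) The \emph{pattern} of an instance is the bijection from leaf positions in the input trees to leaf positions in the output. A decision tree must distinguish all patterns. It therefore suffices to show that their number is $2^{\Omega(n\log R)}$ and also $2^{\Omega(n\log\log n)}$. The same count bounds the average cost over one input for each pattern, and hence the cost of a randomized algorithm. Points on the diagonal give $n!/((n/R)!)^R\ge(R!)^{n/R}$ patterns, which is the first bound.

For the second, we construct two trees $\mathcal T,\mathcal T'$ whose leaves can be matched in many ways. Consider points $(x,y,\dots,y)$, written $(x,y)$. Levels with key $1$ cut $x$, and all others cut $y$. We take the root cell to be $[0,2)^p$ and rescale afterward. Fix $m\ge2$, and in this proof only let $K=2^m$, $L=2pm$ and $Q=2^L$.

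A \emph{mesh} consists of $K$ nodes of each tree at a common depth, disjoint open intervals $U_1,\dots,U_K$, and disjoint open intervals $V_1,\dots,V_K$, all nonempty. We require $U_i\times V_j$ to lie in the $i$th of these cells of $\mathcal T$ and in the $j$th of $\mathcal T'$. A mesh can be continued indefinitely. At an $x$ level, cut the $i$th cell of $\mathcal T$ at the midpoint of $U_i$. Cut all $K$ cells of $\mathcal T'$ at a value separating the leftmost $K$ of the resulting $2K$ intervals from the rest. The children form two meshes. At a $y$ level, exchange the roles of the trees.

Outside meshes we use the following rule. Attach the interval $[0,1)$ to the root of $\mathcal T$ and $[\frac13,\frac43)$ to the root of $\mathcal T'$. Cut each node at the midpoint of its interval, and attach the halves to its children. A node with interval $J$ then has a cell containing $J\times J$. Since $Q\equiv1\pmod3$, the intervals at depth $jL$ have the forms $Q^{-j}[i,i+1)$ and $Q^{-j}[i+\frac13,i+\frac43)$. Two nodes with the same integer $i$ form a \emph{couple}, and there are at least $\frac23Q^j$ such positions.

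We claim that a couple outside all meshes yields a mesh $L$ levels lower. Rescale so that its intervals are $[0,1)$ and $[\frac13,\frac43)$. Both its cells contain
\[
\Omega=\big[\tfrac38,\tfrac12\big)\times\big[\tfrac7{12},\tfrac{17}{24}\big).
\]
The next two levels cut $x$ and then $y$. In $\mathcal T$, the cuts at $\frac12,\frac14,\frac38$ pass $\Omega$ intact to the node with interval $[\frac38,\frac12)$. From there on, each $y$ cut lies below $\Omega$, and each $x$ cut divides the current vertical strip of $\Omega$ in two. In $\mathcal T'$, the cuts at $\frac56,\frac7{12},\frac{17}{24}$ pass $\Omega$ intact to the node with interval $[\frac7{12},\frac{17}{24})$. From there on, each $x$ cut lies to the right of $\Omega$, and each $y$ cut divides a horizontal strip. The last $L-3$ levels include at least $2m-2\ge m$ of each kind. So we obtain at least $K$ vertical and $K$ horizontal strips, and $K$ of each give a mesh.

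For $j=0,\dots,Q/(8K)-1$, create one mesh from every couple at depth $jL$ that has neither node in a mesh, and continue all meshes as above. Each stage puts at most a fraction $K/Q$ of the nodes of each tree into new meshes, so the total fraction never exceeds $1/8$. Hence at least $(\frac23-\frac14)Q^j\ge Q^j/3$ couples are available at stage $j$. At the end, at least $1/24$ of the nodes are in meshes. This takes $LQ/(8K)=2^{O(m)}$ levels.

Now let $n=2^D$ be large, and choose $m=\Theta(\log D)$ so that the construction fits into $D-p$ levels. Take two identical proper trees of height $D$. Below one node at depth $p$, replace their subtrees by rescaled copies of the construction, continued to the leaves. Call the results $\mathcal T,\mathcal T'$ again. All leaf cells have nonempty interior, and between $n/(24\cdot2^p)$ and $n/4$ leaves of each tree are in meshes. Choose any perfect matching within each mesh of leaves. Add a fixed collection of identical leaves from the unchanged part, to make exactly $n/2$ matched pairs. The number of matchings so obtained is at least
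\[
(K!)^{n/(24\cdot2^pK)}=2^{\Omega(n\log\log n)}.
\]

Given a matching, put one point in the interior of each matched intersection, and call this set $\mathbf W$. Extend $\mathbf W$ to a set $\X$ with one point in every leaf of $\mathcal T$, and to a set $\X'$ with one in every leaf of $\mathcal T'$. The points can be chosen with distinct coordinates. Every cut of $\mathcal T$ halves the points of $\X$ in its cell, so the canonical tree of $\X$ has the leaf order of $\mathcal T$. The same holds for $\X'$ and $\mathcal T'$.

Divide each of $\mathbf W$, $\X\setminus\mathbf W$ and $\X'\setminus\mathbf W$ into $R/2$ equal parts. This gives two instances, with unions $\X$ and $\X'$, whose first $R/2$ input trees coincide. Their two patterns determine the matching. The number of patterns is therefore at least the square root of the number of matchings.
\end{proof}

\section{Proofs of results from section \ref{sec:performance}}\label{ap:dynamic}

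Write $\eta=1/Q$. In this appendix, implied constants do not depend on $B$ or on the constant $A$ introduced below. We choose $A$ first, then $B$, and finally the lower bound on $n_0$.

\subsection{Proof of Lemma \ref{lem:walls}}

\begin{proof}
We use induction on depth. Root tasks have no walls, constant weights, and final load at most $(1+\gamma)n_0$. Let $v$ be active at depth $d$, write $M=M_d$, and let $v'$ be any task that is its child during window $w$. We first show that, before the normalization in step 4,
\begin{equation}\label{eq:load}
Z_{v'}^*\le\frac{Z_v}{2}+C\eta M+\sum_{\substack{\y\in I_v\\ \y\text{ in the cell of }v'}}G_v(\y)\big(1+\theta_w(\y)\big).
\end{equation}

Let $\nu'$ be the image under $q$ of the measure with density $|\nu|(1+\theta_w(\lfloor Qu\rfloor))$. If $q(u)<c_{j^*}$ then $u<j^*/Q$, and if $q(u)>c_{j^*}$ then $u>j^*/Q$. By the choice of $j^*$, each open side of the cut has $\nu'$ measure at most $(\frac12+2\eta)|\nu|$. Step 3 multiplies each old wall of coordinate $t$ by $d\nu'/d\nu$, and a wall on the cut goes to neither child. Step 2 multiplies the weight of each point of $\X_v$ by the same derivative, unless the point lies at some $c_j$. The exceptional points number fewer than $Q$ and weigh $O(Q)=O(\eta M)$ in all. The other old walls contribute $(Z_v-|\nu|)/2$, and the new walls at most $\eta M$. Any remaining point counted in $Z_{v'}^*$ belongs to $I_v$. This proves \eqref{eq:load}.

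Now $Z_v\le(1+3\gamma)M$ and $|I_v|\le M/\alpha$. By the induction hypothesis, the divisor in step 4 is $1+o(1)$. Hence $Z_{v'}^*\le(1+3\gamma+o(1))M_{d+1}$.

Define the relative mass of a wall in a task at depth $e$ as its mass divided by $M_e$. It is at least $Q^{-2}$ in the first task to receive the wall. On each further step down, it is multiplied by at least $2-o(1)$ if the key is the wall's coordinate, and by at least $1-o(1)$ otherwise. It therefore grows by a factor of at least $\sqrt2$ in every $p$ steps. After $r=p(4K+3)$ steps it would exceed $2$, contrary to the bound on the load. So all walls of $v'$ come from its nearest $r$ ancestors.

A forecast is right-continuous and jumps only at positions where it created walls. A wall is passed down as long as its position is strictly inside the cell's range. The forecasts of more distant ancestors are thus constant on the cell of $v'$. On that cell,
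\[
G_{v'}(\x)=\prod_{i=1}^r\frac{1+\theta^{(i)}(\x)}{1+\theta^{(i)}(\mathbf a)},
\]
where $\mathbf a$ is the lower corner and $\theta^{(i)}$ is the forecast of the $i$th ancestor, taken as zero if there is none. Since $|\theta^{(i)}|\le\sigma_{v',i}=O(\ell^{-3})$, part (A) follows. The number of points is at most $Z_{v'}^*/(1-\delta_{v'})$, which completes part (B).
\end{proof}

\subsection{Proof of Lemma \ref{lem:terminal}}

\begin{proof}
Write $M=M_d$ and $H=D-d$. For $0\le i\le H$, put
\[
\tau_i=(1+4\gamma+\gamma i/H)M/2^i.
\]
We keep at most $\lceil\tau_i\rceil$ points in each cell $i$ levels below the task. As $\tau_H\le1$, each leaf holds at most one point. Lemma \ref{lem:walls}(B) guarantees the condition for $i=0$. If an insertion violates it elsewhere, we take the highest violating node and rebuild its parent's subtree canonically.

In the initial subtree, and strictly below the root of a rebuilt subtree, a node at level $i\ge1$ holds at most $\lceil\tau_{i-1}/2\rceil\le\lceil\tau_i\rceil$ points. The rebuilding thus restores the condition. Before such a node can violate it, the node must receive more than
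\[
\tau_i-\tau_{i-1}/2=\gamma M2^{-i}/H
\]
insertions. Rebuilding its parent then costs $O(HM2^{-i})$, or $O(H^2)$ for each of these insertions. An insertion is charged at most once at each level, for a total of $O(H^3)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:crowded}}

\begin{proof}
Put $\lambda=5\ell/\gamma$, and let $A\ge1$ be a constant. For a task $v$ at depth $d$ and $\x\in I_v$, define
\begin{gather*}
\rho_v(\x)=\frac{Z_v^*}{M_dG_v(\x)},\qquad
V_v=\sum_{i=1}^r\sigma_{v,i}^2,\qquad
U_v=A\ell^2\sum_{i=1}^r(r+1-i)\sigma_{v,i}^2,\\
\Phi(v)=e^{U_v}\sum_{\x\in I_v}e^{\lambda\rho_v(\x)}.
\end{gather*}
Here $\rho_v(\x)$ measures how full the cell is, allowing for the room reserved at $\x$. It is unchanged by the normalization in step 4. The term $U_v$ will pay for the variation of $G_v$ within the cell. We have $0\le U_v\le1$ for large $n_0$, and Lemma \ref{lem:walls} gives $\delta_v^2\le C\ell V_v$. If $v'$ is a child of $v$ during window $w$, then
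\begin{equation}\label{eq:credit}
U_{v'}=U_v+A\ell^2r\sigma_w^2-A\ell^2V_v.
\end{equation}

Condition on all draws at depths less than $d$. By Assumption \ref{as:oblivious}, this determines every task ever created at depth $d$, with its initial data and its sequence $I_v$. Indeed, a task ends only when an ancestor completes a window, when the phase ends, or, if it is active, after $T$ insertions. Its own draw $\kappa$ is independent of all this. We claim that for an active task $v$,
\begin{equation}\label{eq:drift}
\E\sum_{v'}\Phi(v')\le e^{C\ell\eta}\Phi(v)+e^{\lambda+1}|I_v|.
\end{equation}
The sum is over all the children that $v$ ever has, whose insertions partition $I_v$, and the expectation is over $\kappa$.

\medskip\noindent\emph{Step 1: one insertion.}
Write $M,G,\delta,I$ for $M_d,G_v,\delta_v,I_v$. Put $N=|I|\le T\le M/\alpha$, $z=Z_v^*/M\le2$, and $\Psi=\sum_{\x\in I}\psi(\x)$.

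In window $w$, let $s_w(j)=1$ for $j\ge j^*$ and $s_w(j)=-1$ otherwise, so that $s_w(\x)$ is the side of the cut on which $\x$ lies. Since $|j^*-Q/2|\le Q\sigma_w+2$, the mean of $s_w$ over $j$ has absolute value at most $2\sigma_w+4\eta$. In its Haar expansion, only intervals containing both $j^*-1$ and $j^*$ have nonzero coefficients. There are at most $K$ of these, and each coefficient has absolute value at most $1$. Thus, for any $I'\subseteq I$,
\begin{equation}\label{eq:haar}
\Big|\sum_{\x\in I'}s_w(\x)\Big|\le\sqrt K\,\Big\|\sum_{\x\in I'}\psi(\x)\Big\|+4|I'|(\sigma_w+\eta).
\end{equation}
Define
\begin{gather*}
E_w=\frac1M\sum_{\y\in I}G(\y)\theta_w(\y),\qquad
F_w=\frac1M\sum_{\y\in I}s_w(\y)G(\y)\big(1+\theta_w(\y)\big),\\
f_w=\frac{\sqrt K\,\|\Psi\|+N(\sigma_w+\delta+\eta)}{M}=O(\ell^{-5}).
\end{gather*}
Equations \eqref{eq:forecast} and \eqref{eq:haar} give $|E_w|\le\sigma_wf_w$ and $|F_w|\le Cf_w$.

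Let $\x$ be inserted during window $w$ and pass to the child $v'$. The indicator that $\y$ is on the same side as $\x$ is $(1+s_w(\x)s_w(\y))/2$. So \eqref{eq:load} yields
\[
\rho_{v'}(\x)\le\frac{z+C\eta+E_w+s_w(\x)F_w}{G(\x)(1+\theta_w(\x))}=\rho_v(\x)+\Delta(\x),
\]
where
\[
\Delta(\x)=\frac{s_w(\x)F_w-z\theta_w(\x)+E_w+C\eta}{G(\x)(1+\theta_w(\x))}.
\]
Consequently $|\Delta(\x)|=O(\sigma_w+f_w+\eta)$, and
\[
\Delta(\x)=s_w(\x)F_w-z\theta_w(\x)+O(\sigma_w^2+f_w^2+\delta^2+\eta).
\]
If $z<1/2$, then $\rho_{v'}(\x)\le1$ always, and \eqref{eq:drift} follows. Assume from now on that $z\ge1/2$.

Put $Y(\x)=\lambda\Delta(\x)+A\ell^2r\sigma_w^2$. For large $n_0$ we have $|Y(\x)|\le C\ell(\sigma_w+f_w+\eta)\le1$. Also $e^{\lambda\rho_v(\x)}=e^{\lambda z}(1+O(\ell\delta))$, where $\ell\delta=o(1)$. Use $e^Y-1\le Y+Y^2$, and bound the cross terms by $\ell^2\delta y\le\ell\delta^2+\ell^3y^2$. This gives
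\begin{multline}\label{eq:pointwise}
e^{\lambda\rho_v(\x)}\big(e^{Y(\x)}-1\big)\le e^{\lambda z}\Big[-\lambda z\theta_w(\x)+\lambda s_w(\x)F_w\\
+CA\ell^3\sigma_w^2+C\ell^3f_w^2+C\ell(\delta^2+\eta)\Big].
\end{multline}

\medskip\noindent\emph{Step 2: averaging over the window length.}
For $0\le m\le K$, let $S_m=\sum_w\|\Psi_w\|^2$ for the division of $I$ into $2^m$ windows of length $T/2^m$, where late windows may be incomplete or empty. Put
\[
\Gamma=\frac1{\beta T}\sum_{m=0}^KS_m.
\]
If $\kappa=m\ge1$, expanding $\|\Psi_{w-1}+\Psi_w\|^2$ for even $w$ shows that
\[
\sum_{\x\in I}\theta_w(\x)=\frac{2^m(S_{m-1}-S_m)}{2\beta T}.
\]
Here, and in similar sums, $w$ is the window of $\x$. As in \citet{Bender2024}, the average telescopes. Since $S_K\le KNT/Q$, we obtain
\begin{equation}\label{eq:gain}
\E\sum_{\x\in I}\theta_w(\x)=\frac{\sum_{m=1}^Km(S_{m-1}-S_m)}{4\beta T}
=\frac\Gamma4-\frac{(K+1)S_K}{4\beta T}\ge\frac\Gamma4-\eta N.
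\end{equation}

We now compare the other terms with $\Gamma$. Sums over $w$ run over the nonempty windows. Since $2^m\Pr(\kappa=m)\le K$ for every $m$,
\begin{equation}\label{eq:sigma}
\E\frac{S_\kappa}{L}\le K\beta\Gamma,\qquad
\E\sum_wL\sigma_w^2\le\frac K{\beta^2}\,\E\frac{S_\kappa}L\le\frac{K^2\Gamma}{\beta}.
\end{equation}
Next, $\sum_wL\le T$, $\|\Psi\|^2=S_0\le\beta T\Gamma$, and $N\le T\le M/\alpha$. Therefore
\begin{equation}\label{eq:f}
\E\sum_wLf_w^2\le\frac C{\alpha^2}\big(K\beta\Gamma+N(\delta^2+\eta)\big).
\end{equation}
Finally, apply \eqref{eq:haar} to each window, and use
\[
f_w\sqrt K\,\|\Psi_w\|\le\alpha Lf_w^2+\frac{K\|\Psi_w\|^2}{\alpha L},\qquad f_w\sigma_w\le f_w^2+\sigma_w^2.
\]
This gives
\[
\sum_{\x\in I}s_w(\x)F_w\le C\Big(\alpha\sum_wLf_w^2+\frac{KS_\kappa}{\alpha L}+\sum_wL\sigma_w^2+\eta N\Big).
\]
Our parameters satisfy $K^2\beta/\alpha=4/B$ and $\ell^2K^2/\beta=4/B$. By \eqref{eq:sigma} and \eqref{eq:f},
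\begin{equation}\label{eq:loss}
\E\sum_{\x\in I}s_w(\x)F_w\le C\big(\Gamma/B+N(\delta^2+\eta)\big).
\end{equation}

Sum \eqref{eq:pointwise} over $I$, recalling that a window has at most $L$ insertions. By \eqref{eq:gain}--\eqref{eq:loss},
\[
\E\sum_{\x\in I}e^{\lambda\rho_v(\x)}\big(e^{Y(\x)}-1\big)
\le e^{\lambda z}\Big[-\frac{\lambda\Gamma}8+\frac{CA\ell\Gamma}B+C\ell N(\delta^2+\eta)\Big].
\]
Once $B$ is a large enough multiple of $A$, the first two terms have a nonpositive sum. We also have $Ne^{\lambda z}\le2\sum_{\x\in I}e^{\lambda\rho_v(\x)}$ and $\delta^2\le C\ell V_v$. Hence
\[
\E\sum_{\x\in I}e^{\lambda\rho_v(\x)+Y(\x)}\le\exp\big(C\ell\eta+C\ell^2V_v\big)\sum_{\x\in I}e^{\lambda\rho_v(\x)}.
\]
This constant $C$ does not depend on $A$ or $B$, so we may fix $A\ge C$ and then fix $B$. Multiplying by $\exp(U_v-A\ell^2V_v)$ and using \eqref{eq:credit} proves \eqref{eq:drift}.

\medskip\noindent\emph{Step 3: summing over the tree.}
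Let $\Pi_d$ be the expected sum of $\Phi(v)$ over all tasks at depth $d$ during the phase. Then $\Pi_0\le e^{\lambda(1+\gamma)}N_0$, and \eqref{eq:drift} gives
\[
\Pi_{d+1}\le e^{C\ell\eta}\Pi_d+e^{\lambda+1}N_0.
\]
As $\eta\le D^{-2}$, we get $\Pi_d=O(De^{\lambda(1+\gamma)}N_0)$ for every $d\le D$. An insertion $\x$ into a crowded task $v$ has
\[
\rho_v(\x)\ge\frac{1+3\gamma}{1+\delta_v}\ge1+2\gamma,
\]
and so contributes at least $e^{\lambda(1+2\gamma)}$ to $\Phi(v)$. Summing over depths, the expected number of such insertions is $O(D^2e^{-5\ell}N_0)=O(N_0/D^3)$.
\end{proof}

\end{document}
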